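\documentclass[10pt]{article}
\usepackage[margin=2.5cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Ext}{\mathrm{Ext}}
\newcommand{\deor}{\mathrm{deor}}
\newcommand{\nm}{\mathrm{nm}}
\newcommand{\bits}[1]{\{0,1\}^{#1}}
\newcommand{\av}[1]{\langle #1\rangle}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cU}{\mathcal{U}}

\title{Two-source Extractors against Entangled Side Information,\\
at and below the Inner-Product Threshold}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Miller, Sandfuchs and Ferradini proved that the two-source extractor of Dodis
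et al.\ keeps its classical error when the sources carry independent quantum
side information. We prove the same bound when the sources are measurement
outcomes on the two halves of a finite-dimensional pure entangled state, with
the min-entropy of each source conditioned on the opposite half. This doubles
the output length obtained for this model by Sandfuchs, Ferradini and Renner.
To our knowledge, all earlier extractors for two $n$-bit sources in this model
need min-entropies with $k_1+k_2>n$. We show that this condition can be
dropped. Using a known quantum-proof non-malleable extractor, we construct a
polynomial-time extractor for one source of min-entropy $(2/3+\gamma)n$, for any
fixed $\gamma>0$, and one of min-entropy $k$, where
$\operatorname{polylog}n\le k\le n/\log^4n$. It is strong in the high-entropy
source and outputs $\Omega(k)$ bits with error $2^{-k^{\Omega(1)}}$.
\end{abstract}

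\section{Introduction}

A two-source extractor turns two weakly random strings into a nearly uniform
one, without a seed. In cryptography the output must also be hidden from an
adversary who holds quantum side information. What can be extracted then depends
on the correlations allowed between the two sources and the adversary.

Kasher and Kempe \cite{KK10} studied the extractor of Dodis, Elbaz, Oliveira and
Raz \cite{DEOR04}, here called $\deor$, against side information of product
form. Chung, Li and Wu \cite{CLW14} and Arnon-Friedman, Portmann and Scholz
\cite{AFPS16} gave generic reductions to classical security, the latter for
sources that are independent given the side information (the Markov model).
Miller, Sandfuchs and Ferradini \cite{MSF25} then showed that product-type
quantum side information costs $\deor$ nothing.

A more general model lets the sources arise from local measurements on a shared
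entangled state. It was studied by Aggarwal, Boddu, Jain and Obremski
\cite{ABJO21} and, under the name of two-process extractors, by Sandfuchs,
Ferradini and Renner \cite{SFR25}. Its independence assumption concerns the
measurement processes, so it can be enforced by spacelike separation. Classical
security does not imply security in this model \cite[Section 7.1]{SFR25}. As far
as we know, every extractor proved secure there for two $n$-bit sources requires
$k_1+k_2>n$, as the inner product does. Classically, Raz's extractor
\cite{Raz05} needs only one source of rate above $1/2$ and one of logarithmic
entropy. Its quantum security is raised as a question in \cite{MSF25}.

\subsection{Overview of results}

In our model (Definition~\ref{def:model}), $X$ and $Y$ are obtained by measuring
the halves $A$ and $B$ of a finite-dimensional pure state. We assume
$H_{\min}(X|B)\ge k_1$ and $H_{\min}(Y|A)\ge k_2$. The adversary receives $Y$
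and all that remains of $B$. This includes product-type and Markov side
information. Our first result extends the theorem of \cite{MSF25} to this model.

\begin{theorem}[informal]
Against entangled side information, $\deor$ satisfies the error bound known for
it without side information.
\end{theorem}

\begin{table}[h]
\centering
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{|l|l|l|}
\hline
Side information & Output length $m$ & Source\\ \hline\hline
None & $k_1+k_2+2-n-r-2\log\frac1\varepsilon$ & \cite{DEOR04}\\ \hline
Quantum product-type & $k_1+k_2+2-n-r-2\log\frac1\varepsilon$ & \cite{MSF25}\\ \hline
Quantum Markov & $k_1+k_2+2-n-r-4\log\frac3\varepsilon$ & \cite{MSF25}\\ \hline
Entangled & $\frac12\bigl(k_1+k_2+2-n-r-2\log\frac1\varepsilon\bigr)$
 & \cite[Theorem 5.5]{SFR25}\\ \hline
Entangled (hence also Markov) & $k_1+k_2+2-n-r-2\log\frac1\varepsilon$
 & Theorem~\ref{thm:deor}\\ \hline
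\end{tabular}
\caption{Output length of $\deor$ at error $\varepsilon$. The rank defect $r$ is
introduced in Definition~\ref{def:deor}.}
\end{table}

The formal statement is Theorem~\ref{thm:deor}, and its proof is short. The case
$m=1$ is in \cite{SFR25}. For two-universal functions, the same dependence on
$m$ was obtained in \cite{ABJO21} under a stronger entropy assumption on $Y$. We
combine their use of H\"older's inequality with the Fourier argument of
\cite{MSF25}. Most of the paper is devoted to the next two results, which
concern the range $k_1+k_2\le n$, where this bound says nothing.

\begin{theorem}[informal]
Let $k_2\ge n-\Delta$ and $C\log^2n\le k_1\le\Delta\le n/(C\log^2n)$ for a large
constant $C$. An explicit $Y$-strong extractor against entangled side
information outputs $\lfloor0.99k_1\rfloor$ bits with error $2^{-\Omega(k_1)}$.
\end{theorem}

\begin{theorem}[informal]
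Let $k_2\ge(2/3+\gamma)n$ for a fixed $\gamma>0$, and let
$\log^Cn\le k_1\le n/\log^4n$ with $n$ large. An explicit $Y$-strong extractor
against entangled side information outputs $\Omega(k_1)$ bits with error
$2^{-k_1^{\Omega(1)}}$.
\end{theorem}

These are Theorems~\ref{thm:chain} and~\ref{thm:rate}. When $k_2=0.7n$, for
example, the entropy required of $X$ falls from more than $0.3n$ to
$\operatorname{polylog}n$. Both extractors are different from $\deor$. Their
interest lies in the entangled model, since in the Markov model Raz's extractor
already covers these entropies by \cite{AFPS16}.

Like Raz, we use high moments to absorb the entropy missing from $Y$. His
argument needs only approximate independence, because the terms of the moment
expansion have absolute values that sum to one. Products of non-commuting
measurement operators lack this property. We therefore use exact independence,
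and make it affordable by repeatedly halving the length of $X$. This schedule of
gradually increasing independence is taken from \cite{KMN11,CRSW13}. The main
step is to show that halving preserves entropy when the hash function is
entangled with the source (Proposition~\ref{prop:half}). To reach rate $2/3$, we
run the resulting extractor along an expander walk \cite{AKS87}. We merge the
outputs by a sum of non-malleable extractor outputs, an idea from \cite{Li13},
using the construction of Boddu, Jain and Kapshikar \cite{BJK21}.

\subsection{Organization of the paper}
Section~\ref{sec:prelim} fixes notation and lists the tools we cite.
Section~\ref{sec:model} describes the model, Section~\ref{sec:results} proves
the three theorems, and Section~\ref{sec:concl} lists open questions. The
appendix compares the model with earlier ones.

\section{Preliminaries}\label{sec:prelim}

\paragraph{Notation.} All Hilbert spaces are finite-dimensional and logarithms
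are in base 2.
\begin{center}
\renewcommand{\arraystretch}{1.2}
\begin{tabular}{|l|l|}
\hline
Notation & Description\\ \hline\hline
$[v]$ & The operator $|v\rangle\langle v|$\\ \hline
$\rho_{XB}=\sum_x[x]\otimes\rho_{B\wedge x}$ & A classical-quantum state\\ \hline
$\omega_m$ & The uniform state on $m$ bits\\ \hline
$\|\cdot\|_p$, $\|\cdot\|$ & Schatten norm; operator norm or vector norm\\ \hline
$\{\Gamma\le a\}$, $\Gamma_+$ & Spectral projector and positive part of a Hermitian $\Gamma$\\ \hline
$\E_y$ & Average over a \emph{uniform} string $y$\\ \hline
\end{tabular}
\end{center}

\subsection{Distance measures}
For a possibly subnormalized state with an $m$-bit register $Z$, put
$d(Z|F)=\frac12\|\rho_{ZF}-\omega_m\otimes\rho_F\|_1$. For a finite family of
vectors $\phi=(\phi_i)$, put $\|\phi\|^2=\sum_i\|\phi_i\|^2$.

\begin{lemma}\label{lem:perturb}
Let $\|\phi\|,\|\phi'\|\le1$, and let $\rho_{ZF}$ be the image of
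$\sum_i[i]\otimes[\phi_i]$ under a fixed channel. Replacing $\phi$ by $\phi'$
changes $d(Z|F)$ by at most $2\|\phi-\phi'\|$.
\end{lemma}
\begin{proof}
We have $\sum_i\|[\phi_i]-[\phi_i']\|_1\le
\sum_i(\|\phi_i\|+\|\phi_i'\|)\|\phi_i-\phi_i'\|\le2\|\phi-\phi'\|$. By data
processing, each of $\rho_{ZF}$ and $\omega_m\otimes\rho_F$ moves by at most
this amount in trace norm.
\end{proof}

\subsection{Entropies}
The inequality $H_{\min}(X|B)\ge k$ means that some state $\sigma$ satisfies
$\rho_{B\wedge x}\le2^{-k}\sigma$ for all $x$. A channel on $B$ cannot decrease
this entropy, and conditioning on $a$ further classical bits decreases it by at
most $a$. The operators $\rho_B^{-1/2}\rho_{B\wedge x}\rho_B^{-1/2}$ are
positive and sum to at most $I$, so $H_{\min}(X|B)\ge k$ implies
\begin{equation}\label{eq:coll}
\sum_x\bigl\|\rho_B^{-1/4}\rho_{B\wedge x}\rho_B^{-1/4}\bigr\|_2^2
=\sum_x\tr\bigl(\rho_{B\wedge x}\,\rho_B^{-1/2}\rho_{B\wedge x}\rho_B^{-1/2}\bigr)
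\le2^{-k}.
\end{equation}
Inverses are always taken on the support.

\subsection{Hash functions and non-malleable extractors}
We use three standard polynomial-time constructions.
\begin{itemize}
\item \emph{Polynomial hashing.} An element $\alpha\in\mathbb F_{2^b}$ defines
$h(x)=\sum_ix_i\alpha^{i-1}$ for $x\in\bits{n}$. Distinct inputs collide with
probability at most $n2^{-b}$.
\item \emph{Limited independence.} For $b\le a$, a uniform polynomial of degree
less than $2t$ over $\mathbb F_{2^a}$, with its values truncated, is a $2t$-wise
independent function $\bits a\to\bits b$ with uniform values. It is described by
$2ta$ bits.
\item \emph{Small bias} \cite{AGHP92}. From $2D+O(\log\ell)$ uniform bits one
can sample $e\in\bits\ell$ such that $|\E(-1)^{\alpha\cdot e}|\le2^{-D}$ for all
$\alpha\ne0$.
\end{itemize}
The next result is needed only for Theorem~\ref{thm:rate}. It is the seeded
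quantum-secure $t$-non-malleable extractor of \cite{BJK21}, with the polynomial
factors left unspecified.

\begin{theorem}[\cite{BJK21}]\label{thm:nm}
There is a constant $C_0\ge2$ such that, for all $n,t,v$ and
$0<\epsilon<1/2$, there is a polynomial-time function
$\nm:\bits n\times\bits{d_0}\to\bits v$ with
$d_0\le(t\log(n/\epsilon))^{C_0}$ and the following property. Let
$H_{\min}(Y|F)\ge C_0t(d_0+v)$, and let $S$ be uniform and independent of $YF$.
Suppose an instrument on $F$, depending on $S$, produces a system $F'$ and seeds
$S_1,\dots,S_t$, all different from $S$. Then
\[
d\bigl(\nm(Y,S)\,\big|\,F',S,(S_i,\nm(Y,S_i))_{i\le t}\bigr)\le\epsilon .
\]
\end{theorem}
If the entropy threshold is at most $n-1$, then necessarily
$d_0\ge\log(1/\epsilon)-1$. To see this, take $Y$ uniform on a set of size
$2^{n-1}$ on which the first bit of $\nm(\cdot,0)$ is constant.

\section{Security model and the deor-extractor}\label{sec:model}

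\subsection{Entangled side information}
\begin{definition}\label{def:model}
An \emph{entangled source} consists of a unit vector
$\psi\in\cH_A\otimes\cH_B$, a POVM $(M_x)_{x\in\bits{n_1}}$ on $A$, and
operators $L_y:\cH_B\to\cH_E$, $y\in\bits{n_2}$, with
$\sum_yL_y^\dagger L_y=I$. Put
\[
\rho_{B\wedge x}=\tr_A(M_x[\psi]),\qquad
\phi_y=(I\otimes L_y)\psi,\qquad \tau_y=\tr_E[\phi_y].
\]
It is a \emph{$(k_1,k_2)$-source} if $H_{\min}(X|B)\ge k_1$ in the state
$\sum_x[x]\otimes\rho_{B\wedge x}$ and $H_{\min}(Y|A)\ge k_2$ in the state
$\sum_y[y]\otimes\tau_y$. Performing both measurements gives
\[
\rho_{XYE}=\sum_{x,y}[x]\otimes[y]\otimes L_y\rho_{B\wedge x}L_y^\dagger .
\]
A function $\Ext:\bits{n_1}\times\bits{n_2}\to\bits m$ is a
\emph{$(k_1,k_2,\varepsilon)$ $Y$-strong extractor against entangled side
information} if $d(\Ext(X,Y)|YE)\le\varepsilon$ for every $(k_1,k_2)$-source. We
abbreviate this to \emph{$(k_1,k_2,\varepsilon)$-extractor}.
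\end{definition}

Comparisons of the following kind appear in \cite{ABJO21,SFR25}. We include a
proof in Appendix~\ref{app:models}.

\begin{proposition}\label{prop:models}
For normalized states and trace-preserving instruments,
Definition~\ref{def:model} is equivalent to that of a two-process extractor
strong in $Y$ \cite{SFR25}. It implies $Y$-strong security, with the same
parameters, against quantum product-type and Markov side information.
\end{proposition}

Restricting $A$ and $B$ to the supports of the marginals of $\psi$ changes
neither the entropies nor $\rho_{XYE}$. We may thus assume that both marginals
equal the same invertible diagonal matrix $\rho$ in the Schmidt bases. Then
\begin{equation}\label{eq:schmidt}
\rho_{B\wedge x}=\rho^{1/2}M_x^T\rho^{1/2},\qquad
\tau_y=\rho^{1/2}(L_y^\dagger L_y)^T\rho^{1/2},\qquad \sum_y\tau_y=\rho .
\end{equation}

\subsection{The deor-extractor family}
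\begin{definition}[\cite{DEOR04}]\label{def:deor}
Let $\mathsf A_1,\dots,\mathsf A_m\in\mathbb F_2^{n\times n}$ be such that
$\mathsf A_s=\sum_is_i\mathsf A_i$ has rank at least $n-r$ for every nonzero
$s\in\bits m$. Set $\deor(x,y)=((\mathsf A_ix)\cdot y)_{i\le m}$.
\end{definition}

\section{Security of two-source extractors}\label{sec:results}

\subsection{Preparations}
Fix a source with $H_{\min}(Y|A)\ge n_2-\Delta$, and a state $\sigma$ with
$\tau_y\le2^{\Delta-n_2}\sigma$ for all $y$. Since $\rho\le2^\Delta\sigma$, the
state $\sigma$ is invertible. For an operator $W=(W_y)$ on $A$ that depends on
$y$, define
\[
\av W=\sum_y\tr(\tau_yW_y),\qquad
\|W\|_\tau=\av{W^\dagger W}^{1/2}=\Bigl(\sum_y\|W_y\phi_y\|^2\Bigr)^{1/2}.
\]
The second expression is a seminorm, and multiplying on the left by a
contraction does not increase it. If $R_y\ge0$ for all $y$, then
\begin{equation}\label{eq:change}
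\av R\le2^\Delta\,\E_y\tr(\sigma R_y)\le2^\Delta\,\|\E_yR_y\|.
\end{equation}

\subsubsection{Flat families}
For $\kappa\ge0$, call a family $(M_u)$ \emph{$\kappa$-flat} if
$0\le M_u\le2^{-\kappa}I$ for all $u$ and $\sum_uM_u\le I$. For a function $h$,
write $M^h_v=\sum_{u:h(u)=v}M_u$. The following smoothing argument is from
\cite{TSSR11}.

\begin{lemma}\label{lem:flat}
If $H_{\min}(X|B)\ge k$ and $0\le\lambda\le k$, there is a projector $\Pi$,
independent of $y$, such that $(\Pi M_x\Pi)$ is $(k-\lambda)$-flat and
$\|I-\Pi\|_\tau\le2^{-\lambda/2}$.
\end{lemma}
\begin{proof}
By \eqref{eq:schmidt}, there is a state $\sigma'$ with $M_x\le2^{-k}\Gamma$ for
all $x$, where $\Gamma=\rho^{-1/2}\sigma'\rho^{-1/2}$. Take
$\Pi=\{\Gamma\le2^\lambda\}$, and use $I-\Pi\le2^{-\lambda}\Gamma$ and
$\av\Gamma=1$.
\end{proof}

\subsubsection{Pinching without dependence on the dimension}
Let $Q_j$, $j\ge0$, project onto the eigenvalues of $\sigma$ in
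$(2^{-j-1},2^{-j}]$. Put
\[
\bar\sigma=\sum_j2^{-j}Q_j,\qquad \cP(H)=\sum_jQ_jHQ_j .
\]
Then $\sigma\le\bar\sigma$ and $\tr\bar\sigma\le2$. The map $\cP$ is positive
and unital, and its values commute with $\bar\sigma$.

\begin{lemma}\label{lem:pinch}
For $0\le H\le I$ and an integer $q\ge2$, there is $R\ge0$ with
$H\le q\,\cP(H)+R$ and $\tr(\sigma R)\le8q2^{-q/2}$.
\end{lemma}
\begin{proof}
Group the $Q_j$ by the residue of $j$ modulo $q$. The pinching inequality
\cite{Hay02} for these $q$ groups gives $H\le q\,\cP(H)+qH'$, where $H'$ is the
sum of $Q_iHQ_j$ over $i\ne j$ with $i\equiv j\pmod q$. For $i<j$,
\[
\|\bar\sigma^{1/2}Q_iHQ_j\bar\sigma^{1/2}\|_1\le2^{-(j-i)/2}\,2^{-i}\tr Q_i .
\]
Summing these terms and their adjoints gives
$\|\bar\sigma^{1/2}H'\bar\sigma^{1/2}\|_1
\le2\tr\bar\sigma\sum_{l\ge1}2^{-lq/2}\le8\cdot2^{-q/2}$. Take
$R=q\,\bar\sigma^{-1/2}|\bar\sigma^{1/2}H'\bar\sigma^{1/2}|\bar\sigma^{-1/2}$.
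\end{proof}

\subsubsection{Sums of words}
We organize moment expansions by partitions, as in proofs of non-commutative
Khintchine inequalities \cite{Pis00,Buc01}. Let $(P_u)_{u\in\cU}$ satisfy
$0\le P_u\le I$ and $\sum_uP_u\le KI$. Represent each partition of
$\{1,\dots,t\}$ into $j$ classes by one surjection $\pi$ onto $\{1,\dots,j\}$.
For $\mathbf u\in\cU^j$, put
$P_\pi(\mathbf u)=P_{u_{\pi(t)}}\cdots P_{u_{\pi(1)}}$.

\begin{lemma}\label{lem:words}
For $\cU_1,\dots,\cU_j\subseteq\cU$, the operator
$V=\sum_{\mathbf u\in\cU_1\times\dots\times\cU_j}P_\pi(\mathbf u)$ satisfies
\[
V^\dagger V\le K^{2j-1}\sum_{u\in\cU_{\pi(1)}}P_u .
\]
In particular, $\|V\|\le K^j$.
\end{lemma}
\begin{proof}
Write each letter as $P_u^{1/2}P_u^{1/2}$, so that each index occurs at least
twice. Introduce an auxiliary register for each index $u_i$, and read the word
from right to left. Replace the first occurrence of $u_i$ by
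$C_i=\sum_{u\in\cU_i}P_u^{1/2}\otimes|u\rangle$, the last by $C_i^\dagger$, and
all others by the contraction $\sum_uP_u^{1/2}\otimes[u]$. The resulting product
is $V$. Since $C_i^\dagger C_i=\sum_{u\in\cU_i}P_u\le KI$, we get
$V=V'C_{\pi(1)}$ with $\|V'\|^2\le K^{2j-1}$.
\end{proof}

For $\mathcal S\subseteq\cU$, let $W_\pi(\mathcal S)$ be the sum of
$P_\pi(\mathbf u)$ over tuples of \emph{distinct} elements of $\mathcal S$.
Choose a uniform coloring $\chi:\cU\to\{1,\dots,j\}$, and let $V_\chi$ be the
sum in Lemma~\ref{lem:words} with $\cU_i=\mathcal S\cap\chi^{-1}(i)$. A tuple of
distinct elements of $\mathcal S$ appears in $V_\chi$ with probability $j^{-j}$,
and no other tuple appears. Thus $W_\pi(\mathcal S)=j^j\,\E_\chi V_\chi$, and by
convexity
\begin{equation}\label{eq:color}
W_\pi(\mathcal S)^\dagger W_\pi(\mathcal S)
\le j^{2j}\,\E_\chi V_\chi^\dagger V_\chi
\le j^{2j}K^{2j-1}\sum_{u\in\mathcal S}P_u .
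\end{equation}

\subsection{Security of the Dodis extractor}

\begin{theorem}\label{thm:deor}
The function $\deor$ is a $(k_1,k_2,\varepsilon)$ $Y$-strong extractor against
entangled side information, with
\[
\varepsilon=\tfrac12\sqrt{(2^m-1)\,2^{n+r-k_1-k_2}}
\le2^{-(k_1+k_2+2-n-r-m)/2}.
\]
\end{theorem}
\begin{proof}
Let $Z=\deor(X,Y)$ and $N(x)=\rho^{-1/4}\rho_{B\wedge x}\rho^{-1/4}$. Define
\[
D_{y,z}=\sum_x\bigl(\mathbf 1_{\deor(x,y)=z}-2^{-m}\bigr)N(x).
\]
H\"older's inequality with exponents $(4,2,4)$, followed by Cauchy--Schwarz,
gives
\begin{align*}
2d(Z|YE)&=\sum_{y,z}\|L_y\rho^{1/4}D_{y,z}\rho^{1/4}L_y^\dagger\|_1
\le\sum_{y,z}\|L_y\rho^{1/4}\|_4^2\,\|D_{y,z}\|_2\\
&\le\Bigl(\sum_y\|L_y\rho^{1/4}\|_4^4\Bigr)^{1/2}
\Bigl(2^m\sum_{y,z}\|D_{y,z}\|_2^2\Bigr)^{1/2}.
\end{align*}
By \eqref{eq:schmidt},
$\|L_y\rho^{1/4}\|_4^4=\|\rho^{-1/4}\tau_y\rho^{-1/4}\|_2^2$. Hence the first
sum is at most $2^{-k_2}$ by \eqref{eq:coll}. Put
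$\hat N(\alpha)=\sum_x(-1)^{\alpha\cdot x}N(x)$. For $s\ne0$, the map
$y\mapsto\mathsf A_s^Ty$ is at most $2^r$-to-one. Parseval's identity, first in
$z$ and then in $x$, yields
\[
2^m\sum_{y,z}\|D_{y,z}\|_2^2
=\sum_{s\ne0}\sum_y\|\hat N(\mathsf A_s^Ty)\|_2^2
\le(2^m-1)\,2^{n+r}\sum_x\|N(x)\|_2^2 .
\]
The last sum is at most $2^{-k_1}$, again by \eqref{eq:coll}.
\end{proof}

Transposing the matrices $\mathsf A_i$ exchanges the two sources, so the theorem
also holds with their roles reversed.

\subsection{Shortening a flat source}
We now hash $X$ with functions described by blocks of $y$. In each step, a
projector that barely disturbs the state restores flatness. The first step
handles inputs that are too long for exact independence.

\begin{lemma}\label{lem:first}
Let $(M_x)_{x\in\bits{n_1}}$ be $\kappa$-flat and independent of $y$. Let
$h:\bits{n_1}\to\bits b$ be the polynomial hash described by a block of $y$.
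There are projectors $\Pi$, depending on $y$ only through $h$, such that
$(\Pi M_v^h\Pi)$ satisfies $\Pi M_v^h\Pi\le9b\,2^{-\kappa}I$ for all $v$ and
\[
\|I-\Pi\|_\tau^2\le40\,b\,n_1\,2^{\Delta+2\kappa-b}.
\]
\end{lemma}
\begin{proof}
Put $\theta=2^{-\kappa}$, $\tilde M_x=\cP(M_x)$ and $S_v=\cP(M^h_v)$. Work first
on the range of one $Q_j$. There, $S_v$ has the same nonzero eigenvalues as the
block matrix $(\tilde M_x^{1/2}\tilde M_{x'}^{1/2})_{x,x'\in h^{-1}(v)}$. This
matrix is at most $\theta I+G$, where $G$ is its off-diagonal part. By
monotonicity of eigenvalues,
\[
\tr\bigl(Q_j(S_v-\theta)_+^2\bigr)\le\|G\|_2^2
=\sum_{x\ne x'\in h^{-1}(v)}\tr(Q_j\tilde M_x\tilde M_{x'}).
\]
Every term on the right is nonnegative. Multiply by $2^{-j}$, sum over $j$ and
$v$, and average over $h$ to get
\begin{equation}\label{eq:gram}
\E_h\sum_v\tr\bigl(\bar\sigma(S_v-\theta)_+^2\bigr)
\le n_12^{-b}\sum_{x,x'}\tr(\bar\sigma\tilde M_x\tilde M_{x'})\le2n_12^{-b}.
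\end{equation}
Lemma~\ref{lem:pinch} with $q=4b$ gives $M_v^h\le4bS_v+R_v$, where
$\tr(\sigma R_v)\le32b\,2^{-2b}$. Every real $a$ satisfies
$a\le2\theta+(a-\theta)_+^2/\theta$. Therefore
\[
M_v^h\le\theta\,(8bI+\Gamma),\qquad
\Gamma=\sum_{v'}\bigl(4b\,\theta^{-2}(S_{v'}-\theta)_+^2+\theta^{-1}R_{v'}\bigr).
\]
By \eqref{eq:gram}, $\E_h\tr(\sigma\Gamma)\le40\,b\,n_1\theta^{-2}2^{-b}$. Take
$\Pi=\{\Gamma\le1\}$, and apply \eqref{eq:change} together with
$I-\Pi\le\Gamma$.
\end{proof}

In the next proposition the output length $b$ may be much smaller than $\Delta$.
The proof pays the factor $2^\Delta$ only on words with many distinct letters.
All other words are bounded for every choice of the hash function.

\begin{proposition}[Halving]\label{prop:half}
Let $h:\bits{2b}\to\bits b$ be a $2t$-wise independent function described by a
block of $y$. Let $(M_u)$ be a $\kappa$-flat family, which may depend on the
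bits of $y$ outside this block. Put $K=2^\kappa$ and $p=2+2\Delta/b$, and assume
$2t^2K\le2^{b/2}$. For $0\le\lambda\le\kappa$, there are projectors $\Pi$,
determined by $(M_u)$ and $h$, such that $(\Pi M_v^h\Pi)$ is
$(\kappa-\lambda)$-flat and
\[
\|I-\Pi\|_\tau\le(t2^{-\lambda})^t\,(tK)^p .
\]
\end{proposition}
\begin{proof}
Put $P_u=KM_u$ and $S_v=KM_v^h$, and define
\[
\Gamma=\sum_v(2^{-\lambda}S_v)^{2t},\qquad \Pi=\{\Gamma\le1\}.
\]
For a unit vector $\varphi$ in the range of $\Pi$, Jensen's inequality gives
$\langle\varphi|2^{-\lambda}S_v|\varphi\rangle^{2t}
\le\langle\varphi|\Gamma|\varphi\rangle\le1$. This proves flatness.

Write $W_{\pi,v}=W_\pi(h^{-1}(v))$. Then $S_v^t=\sum_\pi W_{\pi,v}$, where $\pi$
runs over the at most $t^t$ partitions of $\{1,\dots,t\}$. Since
$I-\Pi\le\Gamma$, the triangle inequality gives
\[
\|I-\Pi\|_\tau\le2^{-\lambda t}\Bigl(\sum_v\|S_v^t\|_\tau^2\Bigr)^{1/2}
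\le2^{-\lambda t}\sum_\pi\Bigl(\sum_v\|W_{\pi,v}\|_\tau^2\Bigr)^{1/2}.
\]
It suffices to prove $\sum_v\|W_{\pi,v}\|_\tau^2\le(tK)^{2p}$ for each $\pi$.
Let $j$ be the number of classes of $\pi$.

If $j\le p$, summing \eqref{eq:color} over $v$ gives
$\sum_vW_{\pi,v}^\dagger W_{\pi,v}\le(jK)^{2j}I$ for every $y$, which is enough.

Suppose $j>p$. Fix $v$, a coloring $\chi$, and the bits of $y$ outside the block
of $h$. Put $\beta=2^{-b}$ and $\xi_u=\mathbf 1_{h(u)=v}$. If
$\chi(u_i)=\chi(u_i')=i$ for all $i$, then $2t$-wise independence gives
\[
\E_h\prod_{i=1}^j\xi_{u_i}\xi_{u_i'}
=\prod_{i=1}^j\bigl(\beta^2+(\beta-\beta^2)\mathbf 1_{u_i=u_i'}\bigr).
\]
Expand this product in $\E_hV_\chi^\dagger V_\chi$. A term that imposes $l$ of
the equalities $u_i=u_i'$ has coefficient at most $\beta^{2j-l}$. It multiplies
a sum of words of length $2t$ with $2j-l$ free indices, which has norm at most
$K^{2j-l}$ by Lemma~\ref{lem:words}. Hence
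\[
\|\E_hV_\chi^\dagger V_\chi\|\le(\beta^2K^2+\beta K)^j\le(2\beta K)^j .
\]
The first inequality in \eqref{eq:color} now gives
$\|\E_yW_{\pi,v}^\dagger W_{\pi,v}\|\le(2t^2\beta K)^j\le2^{-bj/2}$. By
\eqref{eq:change},
\[
\sum_v\|W_{\pi,v}\|_\tau^2\le2^{\Delta+b-bj/2}\le1. \qedhere
\]
\end{proof}

Once the source is short, a direct moment bound applies.

\begin{lemma}\label{lem:last}
Let $g$ be a $2t$-wise independent function with $m$-bit values, described by a
block of $y$. Let $(M_u)$ be $\kappa$-flat and independent of this block. For
$s\ne0$, the operator $F_s=\sum_u(-1)^{s\cdot g(u)}M_u$ satisfies
$\av{F_s^2}\le t^3\,2^{\Delta/t-\kappa}$.
\end{lemma}
\begin{proof}
Put $K=2^\kappa$ and $P_u=KM_u$. Then
$\E_gF_s^{2t}=K^{-2t}\sum_\pi W_\pi(\cU)$, where $\pi$ runs over the partitions
of $\{1,\dots,2t\}$ into classes of even size. Each has at most $t$ classes, so
there are at most $t^{2t}$ of them, and $\|W_\pi(\cU)\|\le(tK)^t$ by
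\eqref{eq:color}. Jensen's inequality and \eqref{eq:change} give
$\av{F_s^2}^t\le\av{F_s^{2t}}\le2^\Delta(t^3/K)^t$.
\end{proof}

\subsection{Extraction below the inner-product threshold}

\begin{theorem}\label{thm:chain}
For every $\eta\in(0,1)$ there is $c>0$ with the following property. Let
$n_1,n_2\ge2$, $k$ and $\Delta$ be integers with
\[
c^{-1}\log^2(n_1n_2)\le k\le\Delta,\qquad \Delta\log^2(2\Delta/k)\le c\,n_2 .
\]
Then there is a polynomial-time $(k,\,n_2-\Delta,\,2^{-\eta k/10})$ $Y$-strong
extractor against entangled side information, with input lengths $n_1,n_2$ and
output length $m=\lfloor(1-\eta)k\rfloor$.
\end{theorem}
\begin{proof}
Throughout, $c$ is sufficiently small in terms of $\eta$.

\emph{Construction.} Put $J=\lceil\log(2\Delta/k)\rceil$ and
$\lambda=\eta k/(4J)$. For $0\le j\le J$, set
\[
b_j=4k\,2^{J-j},\qquad p_j=2+2\Delta/b_j,\qquad t_j=\lceil6p_jk/\lambda\rceil,
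\]
and let $t_*=\lceil8\Delta/(\eta k)\rceil$. Note that
$8\Delta\le b_0\le16\Delta$. Disjoint blocks of $y$ describe
\begin{itemize}
\item a polynomial hash $h_0:\bits{n_1}\to\bits{b_0}$,
\item a $2t_j$-wise independent $h_j:\bits{b_{j-1}}\to\bits{b_j}$ for each
$1\le j\le J$,
\item a $2t_*$-wise independent $g:\bits{4k}\to\bits m$.
\end{itemize}
The function $h_j$ takes $4t_jb_j=O(\Delta J/\eta)$ bits. The total is
$O(\Delta J^2/\eta)$, which is at most $n_2$. In particular,
$b_0,t_1,\dots,t_J,t_*\le n_2$. Define
\[
\Ext(x,y)=g\circ h_J\circ\dots\circ h_0(x).
\]

\emph{Preserving flatness.} Lemma~\ref{lem:flat}, with loss $\eta k/4$, gives a
projector $\Pi_{-1}$ with $\|I-\Pi_{-1}\|_\tau\le2^{-\eta k/8}$. Apply
Lemma~\ref{lem:first} to the resulting family and $h_0$. This gives $\Pi_0$ with
\[
\|I-\Pi_0\|_\tau^2\le40n_1n_22^{-5k}\le2^{-2k}.
\]
Next apply Proposition~\ref{prop:half}, with loss $\lambda$, to
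$h_1,\dots,h_J$ in turn, and call the projectors $\Pi_1,\dots,\Pi_J$. The family
entering step $j$ depends only on $h_0,\dots,h_{j-1}$. It has $K\le2^k$, so
$2t_j^2K\le2^{2k}\le2^{b_j/2}$, as required. Since $J\le\log n_2$, we also have
$\lambda\ge2\log n_2\ge2\log t_j$. Therefore
\[
\|I-\Pi_j\|_\tau\le2^{-\lambda t_j/2}\,2^{2kp_j}\le2^{-kp_j}\le2^{-k}.
\]
Put $C=\Pi_{-1}\Pi_0\cdots\Pi_J$. The final family is
$(C^\dagger M_u^{h_J\circ\dots\circ h_0}C)$, and it is $\kappa$-flat with
$\kappa=k-\eta k/2-\log(9b_0)$. The identity
$I-C=\sum_{j=-1}^J\Pi_{-1}\cdots\Pi_{j-1}(I-\Pi_j)$ gives
\begin{equation}\label{eq:disturb}
\|I-C\|_\tau\le2^{-\eta k/8}+(J+1)2^{-k}.
\end{equation}

\emph{Distance from uniform.} Let $d'$ be the value of $d(\Ext(X,Y)|YE)$ when
each $\phi_y$ is replaced by $C_y\phi_y$. By duality of the trace norm, there
are Hermitian contractions $G_{y,z}$ on $E$ such that
\[
2d'=\sum_{y,z}\bigl\langle C_y\phi_y\big|
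\bigl(M_z^{\Ext(\cdot,y)}-2^{-m}I\bigr)\otimes G_{y,z}\big|C_y\phi_y\bigr\rangle
=\sum_y\sum_{s\ne0}\langle\phi_y|F_{s,y}\otimes\hat G_{y,s}|\phi_y\rangle .
\]
Here $F_s$ is the operator of Lemma~\ref{lem:last} for the final family, and
$\hat G_{y,s}=\E_z(-1)^{s\cdot z}G_{y,z}$. Since
$\sum_s\hat G_{y,s}^2=\E_zG_{y,z}^2\le I$, Cauchy--Schwarz and
Lemma~\ref{lem:last} give
\[
(2d')^2\le\sum_{s\ne0}\av{F_s^2}\le2^m\,t_*^3\,2^{\eta k/8-\kappa}
\le9n_2^4\,2^{-3\eta k/8}\le2^{-\eta k/4}.
\]
By Lemma~\ref{lem:perturb} and \eqref{eq:disturb}, the error of $\Ext$ is at
most $\frac52\,2^{-\eta k/8}+2(J+1)2^{-k}\le2^{-\eta k/10}$.
\end{proof}

\subsection{Extension to entropy rate above two thirds}
For a classical source, an extractor has few bad seeds. In our setting each seed
has a bad subspace, and these subspaces are small on average. A related
correspondence between quantum-proof extractors and matrix samplers is studied
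by Cheng and Wu \cite{CW26}.

\begin{lemma}\label{lem:bad}
Let $\Ext:\bits n\times\bits\ell\to\bits m$ be a
$(\kappa,\ell-\Delta',\varepsilon)$-extractor, and let $(M_x)$ be a
$\kappa$-flat POVM. Write $M_{s,z}=M_z^{\Ext(\cdot,s)}$. There are projectors
$P_s$ such that
\[
\|\E_sP_s\|\le2^{-\Delta'}/\varepsilon,\qquad
(I-P_s)M_{s,z}(I-P_s)\le(2^{-m}+2\varepsilon)I\quad\text{for all }s,z.
\]
If all $M_x$ are block diagonal, the $P_s$ can be chosen block diagonal too.
\end{lemma}
\begin{proof}
Put $N_{s,z}=M_{s,z}-(2^{-m}+\varepsilon)I$. Consider the semidefinite program
that minimizes $\|\E_sR_s\|$ subject to $R_s\ge0$ and $R_s\ge N_{s,z}$ for all
$s,z$. Its dual maximizes $\sum_{s,z}\tr(\tau_{s,z}N_{s,z})$ over operators
$\tau_{s,z}\ge0$ and states $\sigma'$ with
$\sum_z\tau_{s,z}\le2^{-\ell}\sigma'$ for all $s$. Both programs are strictly
feasible, so their optima are equal and attained.

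Suppose the optimum exceeds $2^{-\Delta'}$. Since $N_{s,z}\le I$, the number
$\nu=\sum_{s,z}\tr\tau_{s,z}$ exceeds $2^{-\Delta'}$ as well. Let $\psi_{s,z}$
purify $\tau_{s,z}$, and put
$\psi=\nu^{-1/2}\sum_{s,z}\psi_{s,z}\otimes|s,z\rangle$. Let $B$ consist of the
purifying system and the registers $s,z$, and let $Y$ be the result of measuring
$s$. Then $H_{\min}(Y|A)\ge\ell-\Delta'$, and flatness gives
$H_{\min}(X|B)\ge\kappa$. But the register $z$ equals $\Ext(X,Y)$ with
probability $\nu^{-1}\sum_{s,z}\tr(\tau_{s,z}M_{s,z})>2^{-m}+\varepsilon$. This
contradicts the security of $\Ext$.

Hence some feasible $(R_s)$ has $\|\E_sR_s\|\le2^{-\Delta'}$, and
$P_s=\{R_s>\varepsilon\}$ has both properties. For the last assertion, apply the
lemma in each block.
\end{proof}

\begin{theorem}\label{thm:rate}
There is a constant $C$ such that the following holds for every
$\gamma\in(0,1/3)$ and all $n\ge n_0(\gamma)$. For every integer $k$ with
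$\log^Cn\le k\le n/\log^4n$, there is a polynomial-time
\[
\bigl(k,\ (2/3+\gamma)n,\ 2^{-k^{1/C}}\bigr)
\]
$Y$-strong extractor against entangled side information, with two $n$-bit inputs
and output length $m=\lfloor k/200\rfloor$.
\end{theorem}

The extractor computes several short strings from $X$, uses them to obtain a
short seed from $Y$, and applies that seed to $X$. The choice of which short
string is random may be in superposition, so we do not claim that the seed is
uniform. We show only that the state has little weight in the bad subspace of
the seed. That weight is a squared norm, so the triangle inequality controls it
in a superposition.

\begin{proof}
Let $C_0$ be as in Theorem~\ref{thm:nm}. Put $a=1/(4C_0)$, $C=4/a$ and
$\epsilon=2^{-k^a}$, so that $k^a\ge\log^4n$. All estimates below are for
large $n$.

\emph{Step 1: construction.} Let $D_1=\lceil n/\log^3n\rceil$ and $D_2=k$. For
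$i=1,2$, apply Theorem~\ref{thm:chain} with $\eta=1/2$, entropy
$\lfloor k/4\rfloor$ and deficiency $2D_i$, and truncate the output to $m$ bits.
This gives $(k/4,\ell_i-2D_i,2^{-2m-1})$-extractors
\[
\Ext_i:\bits n\times\bits{\ell_i}\to\bits m,\qquad
\ell_1=O(n/\log n),\quad\ell_2=O(k).
\]
For every $k/4$-flat POVM, Lemma~\ref{lem:bad} applied to $\Ext_i$ gives
projectors with
\begin{equation}\label{eq:good}
\|\E_sP_s\|\le2^{-D_i},\qquad
(I-P_s)M_{s,z}(I-P_s)\le(1+2^{-m})\,2^{-m}I .
\end{equation}

Let $N=\lfloor n/(3D_1)\rfloor\le\log^3n$. A prefix $y'$ of $y$ describes a walk
$s_1,\dots,s_N$ in $\bits{\ell_1}$. For uniform $y'$, the point $s_1$ is uniform
and the increments $s_{i+1}\oplus s_i$ are independent with bias at most
$2^{-D_1}$. The length of $y'$ is
\[
\ell_1+(N-1)(2D_1+O(\log n))=(2/3+o(1))n .
\]
Take $\nm$ from Theorem~\ref{thm:nm} with $t=N-1$, $v=\ell_2$ and error
$\epsilon$. Since $N\log(n/\epsilon)\le k^{2a}$, we have $d_0\le\sqrt k$. The
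entropy threshold of $\nm$ is therefore $O(Nk)=o(n)$, and $d_0\ge k^a-1$. Put
$d_1=d_0-\lceil\log N\rceil$, so that $1\le d_1\le m$. We regard a pair $(i,u)$
with $1\le i\le N$ and $u\in\bits{d_1}$ as a seed for $\nm$.

Let $U_i(x,y')$ be the first $d_1$ bits of $\Ext_1(x,s_i)$, and let
$U=(U_1,\dots,U_N)$. Define
\[
w(y,\mathbf u)=\bigoplus_{i=1}^N\nm\bigl(y,(i,u_i)\bigr),\qquad
\Ext(x,y)=\Ext_2\bigl(x,\,w(y,U(x,y'))\bigr).
\]

\emph{Step 2: reduction to a positive operator.} Apply Lemma~\ref{lem:flat} with
$\lambda=k/2$. Replace $\psi$ by $\Pi\psi/\|\Pi\psi\|$ and restrict $A$ to the
range of $\Pi$. By Lemma~\ref{lem:perturb}, this changes the error by at most
$2^{2-k/4}$. It lowers $H_{\min}(Y|A)$ by at most one, because the new $\tau_y$
is at most $2\Pi\tau_y\Pi$. We may thus assume that $(M_x)$ is a $k/2$-flat POVM
and that $\Delta=(1/3-\gamma)n+1$.

Fix $y'$, which we omit from the notation. Let $M_{\mathbf u}$ be the sum of the
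$M_x$ with $U(x,y')=\mathbf u$. For these $x$, the operators
$\tilde M_x=M_{\mathbf u}^{-1/2}M_xM_{\mathbf u}^{-1/2}$ form a POVM on the
support of $M_{\mathbf u}$. Its compression to the range of
$\Lambda_{\mathbf u}=\{M_{\mathbf u}\ge2^{-k/4}\}$ is $k/4$-flat. Apply
\eqref{eq:good} to this compression and $\Ext_2$, obtaining projectors
$P_{\mathbf u,w}\le\Lambda_{\mathbf u}$ for $w\in\bits{\ell_2}$. Put
\[
G_{\mathbf u,w}=\Lambda_{\mathbf u}-P_{\mathbf u,w},\qquad
H_{\mathbf u,w}=M_{\mathbf u}^{1/2}(I-G_{\mathbf u,w})M_{\mathbf u}^{1/2},\qquad
H_y=\sum_{\mathbf u}H_{\mathbf u,w(y,\mathbf u)} .
\]
Since $Nd_1\le k^{5/8}$, these operators satisfy
\begin{equation}\label{eq:tests}
0\le H_{\mathbf u,w}\le M_{\mathbf u},\qquad
\sum_{\mathbf u}\E_wH_{\mathbf u,w}\le(2^{Nd_1-k/4}+2^{-k})I\le\epsilon I .
\end{equation}

Giving $U$ to the adversary can only increase the error. The state of $XYUE$ is
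obtained by measuring $(\tilde M_x)$ on the vectors
$\phi_{y,\mathbf u}=M_{\mathbf u}^{1/2}\phi_y$. Replace each of them by
$G_{\mathbf u,w(y,\mathbf u)}\phi_{y,\mathbf u}$. The squared distance between
the two families is $\av H$. For the new family, \eqref{eq:good} shows that the
output $Z$ satisfies $\rho_{ZYUE}\le(1+2^{-m})\,\omega_m\otimes\rho_{YUE}$, and
hence $d(Z|YUE)\le2^{-m}$. Lemma~\ref{lem:perturb} gives
\begin{equation}\label{eq:reduce}
d(\Ext(X,Y)|YE)\le2^{-m}+2\av H^{1/2}.
\end{equation}

We have $0\le H_y\le I$. Lemma~\ref{lem:pinch} with $q=4n$, together with
\eqref{eq:change}, gives
\begin{equation}\label{eq:pinched}
\av H\le4n\av{\bar H}+32n\,2^{-n}.
\end{equation}
Here and below, a bar on $H$ or $M$ denotes its image under $\cP$. The POVM
$(\bar M_x)$ is still $k/2$-flat, and \eqref{eq:tests} holds for the barred
operators. It remains to bound $\av{\bar H}$.

\emph{Step 3: the walk.} Apply \eqref{eq:good} to $(\bar M_x)$ and $\Ext_1$. By
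the last assertion of Lemma~\ref{lem:bad}, we may choose the projectors $P_s$ to
commute with $\bar\sigma$. Then
\[
I=\sum_{i=1}^NV_i+V_*,\qquad
V_i=(I-P_{s_i})P_{s_{i-1}}\cdots P_{s_1},\qquad V_*=P_{s_N}\cdots P_{s_1},
\]
and so
\begin{equation}\label{eq:branches}
\av{\bar H}^{1/2}=\|\bar H^{1/2}\|_\tau
\le\sum_{i=1}^N\av{V_i^\dagger\bar HV_i}^{1/2}+\|V_*\|_\tau .
\end{equation}
We bound the last term by a matrix-valued form of the hitting argument for
expander walks (compare \cite{AKS87,GLSS18}). Consider operator-valued functions
on $\bits{\ell_1}$, with inner product
$(f,f')=\E_s\tr(f(s)^\dagger f'(s))$. Let $\Phi$ be the orthogonal projection
$(\Phi f)(s)=P_sf(s)P_s$. Let $T$ average over one step of the walk, and let
$T_0$ project onto the constant functions. The bias bound gives
$\|T-T_0\|\le2^{-D_1}$. For a constant function $f$,
\[
\|\Phi f\|^2\le\E_s\tr(f^\dagger P_sf)\le2^{-D_1}\|f\|^2 .
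\]
Thus $\|\Phi T_0\Phi\|\le2^{-D_1}$ and $\|\Phi T\Phi\|\le2^{1-D_1}$. Take for
$f$ the constant function $\bar\sigma^{1/2}$. Because $\bar\sigma$ commutes with
every $P_s$,
\[
\E_y\tr(\bar\sigma V_*^\dagger V_*)
=\E_y\tr(\bar\sigma^{1/2}V_*^\dagger\bar\sigma^{1/2}V_*)
=\bigl(f,(\Phi T\Phi)^{N-1}f\bigr)\le2^{1-(D_1-1)(N-1)} .
\]
Since $(D_1-1)(N-1)=(1/3-o(1))n$, inequality \eqref{eq:change} gives
$\|V_*\|_\tau^2\le2^{-\gamma n/2}\le\epsilon$.

\emph{Step 4: the remaining terms.} Fix $i$. We describe an attack on $\nm$ with
source $Y$ and side information $AY'$. Theorem~\ref{thm:nm} applies, since
$H_{\min}(Y|AY')\ge\gamma n/2$.

The adversary receives a uniform seed and aborts unless it has the form $(i,u)$.
Otherwise she applies to $A$ the instrument with Kraus operators
\[
2^{(d_1-1)/2}\,\bar M_{\mathbf u}^{1/2}V_i\qquad
(\text{all }\mathbf u\text{ with }u_i=u),
\]
completed by an abort outcome. This is a valid instrument: summing
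\eqref{eq:good} over the outputs $z$ with prefix $u$ gives
$\sum_{\mathbf u:u_i=u}V_i^\dagger\bar M_{\mathbf u}V_i\le2^{1-d_1}I$. On
outcome $\mathbf u$, she chooses the $N-1$ seeds $(j,u_j)$ with $j\ne i$. All of
them differ from $(i,u)$. After an abort she chooses arbitrary admissible seeds.

The distinguisher rejects after an abort. Otherwise it computes the XOR $w$ of
the $N$ outputs of $\nm$, and accepts according to the measurement operator
$\bar M_{\mathbf u}^{-1/2}\bar H_{\mathbf u,w}\bar M_{\mathbf u}^{-1/2}\le I$.
In the real experiment, it accepts with probability
$2^{d_1-d_0-1}\av{V_i^\dagger\bar HV_i}$. In the ideal experiment $w$ is uniform
and independent of the adversary's system, so by \eqref{eq:tests} it accepts
with probability at most $2^{d_1-d_0-1}\epsilon$. The two probabilities differ
by at most $\epsilon$, and $2^{d_0-d_1}\le2N$. Therefore
\[
\av{V_i^\dagger\bar HV_i}\le5N\epsilon .
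\]

Now \eqref{eq:branches} gives $\av{\bar H}=O(N^3\epsilon)$. By
\eqref{eq:reduce} and \eqref{eq:pinched}, the error on the original source is at
most
\[
2^{2-k/4}+2^{-m}+O\bigl(\sqrt{nN^3\epsilon}\bigr)\le2^{-k^a/3}\le2^{-k^{1/C}},
\]
where we used $k^a\ge\log^4n$.
\end{proof}

\section{Conclusion}\label{sec:concl}
When each min-entropy is conditioned on the opposite half of the shared state,
entanglement does not worsen the classical bound for $\deor$. It also does not
force the condition $k_1+k_2>n$: one source may have polylogarithmic entropy if
the other has rate above $2/3$ by a fixed margin.

Our results still fall short of the classical ones. Theorem~\ref{thm:rate} needs
rate above $2/3$ where Raz needs $1/2$, and its error is $2^{-k^{\Omega(1)}}$
rather than $2^{-\Omega(k)}$. We proved the two new extractors strong only in
$Y$, and we have not shown that Raz's own function is secure in this model.
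Finally, explicit classical extractors with exponentially small error are now
known at every constant rate \cite{Li26}. We do not know whether any function,
explicit or not, extracts from entangled sources when both rates are below
$1/2$.

\appendix
\section{Proof of Proposition~\ref{prop:models}}\label{app:models}

\emph{Two-process extractors.} In \cite[Definition 3.2]{SFR25}, instruments
$\mathcal M_{XS|A}$ and $\mathcal N_{YT|B}$ act on a pure state. The assumptions
are $H_{\min}(X|SB)\ge k_1$ after $\mathcal M$ alone, and
$H_{\min}(Y|A)\ge k_2$ after $\mathcal N$ alone. The output must be close to
uniform given $YST$. Definition~\ref{def:model} is the special case in which $S$
is trivial and $\mathcal N$ has one Kraus operator per outcome.

Conversely, apply a Stinespring isometry $A\to XRS$ for $\mathcal M$, and put
$A'=XR$, $B'=SB$ and $M_x=[x]$. Let $L_y:B\to TR'$ dilate the branch $y$ of
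$\mathcal N$, extended by the identity on $S$. Then $H_{\min}(X|B')\ge k_1$, and
$H_{\min}(Y|A')\ge k_2$ by data processing. This is a $(k_1,k_2)$-source with
$E=STR'$, and discarding $R'$ cannot increase the error.

\emph{Markov side information.} Suppose $I(X:Y|C)=0$, with
$H_{\min}(X|C)\ge k_1$ and $H_{\min}(Y|C)\ge k_2$. By \cite{HJPW04}, up to an
isometry on $C$ the state has the form
\[
\sum_jp_j\,[j]_J\otimes\rho^j_{XC_1}\otimes\rho^j_{YC_2}.
\]
Let $\psi$ purify $\rho_{XJC_1}$. Put $B=JC_1$, let $A$ be the rest, and take
$M_x=[x]$. The instrument on $B$ measures $J$ and prepares $\rho^j_{YC_2}$; we
dilate it as above. This reproduces the given state, and
$H_{\min}(X|B)\ge H_{\min}(X|C)\ge k_1$. Moreover,
$\tau_y=\sum_jp_j\Pr[y|j]\,\rho_{A|j}$, so the state of $YA$ arises from that of
$YJ$ by a channel on $J$. Hence
\[
H_{\min}(Y|A)\ge H_{\min}(Y|J)\ge H_{\min}(Y|C)\ge k_2 .
\]
Product-type side information is the case of trivial $J$. \qed

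\end{document}
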